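# Shared Constraints and the Complexity of Finding Generalized Nash Equilibria from Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract** The normal operator reformulates a quasiconvex generalized Nash equilibrium problem as a quasivariational inequality, with a gap function that depends only on the players' preferences. We show that this reformulation can turn an easy problem into an exponentially hard one. We construct smooth games with one ellipsoidal shared constraint, strongly monotone on the feasible set, whose dimension and conditioning are polynomial in a parameter $k$. Polynomially many gradients solve them, but any randomized method observing preferences at feasible profiles needs $2^k$ queries to reach an inverse polynomial accuracy. If the preferences are given by a program, the problem remains as hard as Sink-of-Verifiable-Line. Conversely, the normal operator yields an inverse polylogarithmic rate in every Lipschitz monotone game with a compact convex feasible set. Polynomially many queries suffice for smooth strongly monotone games with a fixed number of separable resource constraints.

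**Keywords** Gap function · Normal operator · Generalized Nash equilibrium · Monotone operator · Query complexity

## 1 Introduction

The solutions of a generalized Nash equilibrium problem (GNEP) depend only on how each player ranks his own strategies. The normal approach of Aussel and Dutta [2] respects this fact: it replaces each partial gradient by the unit normals to a sublevel set. Aussel, Correa and Marechal [1] used it to obtain a quasivariational inequality and a gap function for semistrictly quasiconvex GNEP, so that optimization methods could be applied. Their error bounds require strong monotonicity, and they point to weaker assumptions and stopping rules as the next step.

This leaves a basic question: does the normal operator retain enough information to compute an equilibrium efficiently? The natural test case is a game with a shared convex constraint and a smooth, strongly monotone pseudogradient, since gradient projection then converges linearly [3, 4].

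Preference-based methods have recently received attention. Krupa and Bemporad [5] fit surrogate games to pairwise comparisons, without a convergence guarantee. For product strategy sets, Barakat [6] proves convergence in ordinal potential games. Hough [7] proves convergence of the Frank–Wolfe iteration for monotone variational inequalities. That iteration needs only the normal operator on a product set, but under a shared constraint it needs the lengths of the gradients. The exponential lower bounds of [8, 9] concern nonmonotone problems, which remain hard when gradients are available.

Our main result, Theorem 3.1, answers the question in the negative. With one ellipsoidal shared constraint, and with all parameters polynomially bounded, the number of preference queries at feasible profiles must be exponential in a power of the dimension. The bound applies to the gap function of [1] and to any other one built from local preferences.

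Section 2 describes the model. Section 3 proves the lower bound and a computational counterpart. Section 4 gives a method that converges, on average over its iterates, for every Lipschitz monotone game with a compact convex feasible set. Its rate is optimal up to the power of the logarithm. Section 5 obtains a polynomial bound for smooth strongly monotone games with a fixed number of shared resources.

## 2 Ordinal Information for GNEP

Norms of vectors are Euclidean. There are $p$ players, player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and $n=\sum_\nu n_\nu$. A known nonempty compact convex set $K\subset\mathbb R^n$ defines the constraints
$$X_\nu(x^{-\nu})=\{y^\nu:(y^\nu,x^{-\nu})\in K\},\qquad X(x)=\prod_\nu X_\nu(x^{-\nu}).$$
A point $x\in K$ is an equilibrium if each $x^\nu$ minimizes the loss $\theta_\nu(\cdot,x^{-\nu})$ over $X_\nu(x^{-\nu})$. We use the following assumption.

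**(M)** For $x\in K$, each $\theta_\nu(\cdot,x^{-\nu})$ is a continuous strictly increasing transform of a differentiable convex function $c_\nu(\cdot,x^{-\nu})$ on $\mathbb R^{n_\nu}$. The map $F=(\nabla_{x^\nu}c_\nu)_\nu$ is continuous and monotone on $K$.

The losses are then semistrictly quasiconvex in the players' own variables. The normal operator $N^a_\theta(x)$ of [1, 2] is a product whose $\nu$th factor is $\{F_\nu(x)/\|F_\nu(x)\|\}$ if $F_\nu(x)\ne0$, and the closed unit ball otherwise. For $\beta>0$, the gap function of [1] is
$$f_\beta(x)=\max_{y\in X(x)}\ \min_{u\in N^a_\theta(x)}\big\{\langle u,x-y\rangle-\beta\|x-y\|^2\big\}.$$

We consider two kinds of queries, both made at points $x\in K$.

- A *normal query* returns an arbitrary $u\in N^a_\theta(x)$. Thus $F_\nu(x)=\|F_\nu(x)\|u^\nu$ for every $\nu$.
- A *preference query* returns, for every $\nu$, the entire preorder induced by $\theta_\nu(\cdot,x^{-\nu})$ on $\mathbb R^{n_\nu}$.

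A preference query determines $N^a_\theta(x)$, $f_\beta(x)$, all best responses to $x$ and all unilateral comparisons. Our lower bound allows preference queries, whereas our algorithms use only normal queries.

Accuracy is measured by the Nikaido–Isoda gap and its linearization,
$$V(x)=\sum_\nu\Big[c_\nu(x)-\min_{X_\nu(x^{-\nu})}c_\nu(\cdot,x^{-\nu})\Big],\qquad G(x)=\max_{y\in X(x)}\langle F(x),x-y\rangle .$$
By convexity of $K$,
$$x+\frac{y-x}{p}=\frac1p\sum_\nu(y^\nu,x^{-\nu})\in K\qquad\text{for }x\in K,\ y\in X(x).\tag{1}$$
Consequently,
$$0\le V(x)\le G(x)\le p\max_{y\in K}\langle F(x),x-y\rangle.\tag{2}$$

We shall twice use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Its use for monotone operators goes back to Minty [10].

## 3 Lower Bounds for GNEP

**Theorem 3.1** *There is an absolute constant $C$ with the following property. For every integer $k\ge2$ there are $p\le n\le k^C$, an ellipsoid $K\subset\mathbb R^n$ with semiaxes in $[k^{-C},k^C]$, and a finite family of $p$-player games on $K$ such that:*

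(a) *Each loss $\theta_\nu=c_\nu$ is a strongly convex quadratic function of $x^\nu$. On $K$, the map $F$ is smooth and $k^{-C}$-strongly monotone, and $\|F\|,\|DF\|,\|D^2F\|\le k^C$.*

(b) *Let a randomized algorithm make fewer than $2^k$ preference queries in $K$ to a uniformly chosen game of the family, and return $x\in K$. With probability at least $9/10$,*
$$V(x)\ge k^{-C}\qquad\text{and}\qquad f_\beta(x)\ge\frac{k^{-C}}{1+\beta}\quad\text{for all }\beta>0 .$$

By (a) and (2), gradient projection reaches $V\le\varepsilon\le1$ in these games with $k^{O(1)}\log(2/\varepsilon)$ evaluations of $F$. The only additional information it uses is the $p$ lengths $\|F_\nu(x)\|$.

The proof has two parts. We first construct a unit vector field which leads along a hidden path of length $2^k$, yet always makes an acute angle with a strongly monotone operator. We then construct a game whose preferences depend on the field alone, while the operator is stored in the lengths of the gradients.

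Hidden paths and successively revealed directions are standard in lower bounds [8, 11]. Our path uses the dyadic factorization of the triangular matrix, in the indexing of [12]. The nearly orthogonal vectors are those of [13].

Call a quantity *moderate* if it is bounded by $k^{O(1)}$, uniformly over the family. Call a smooth map moderate if it and its first two derivatives are moderate. Set
$$T=2^k,\quad R=2(k+1),\quad\lambda=\frac1{32k^2},\quad\Gamma=2k+\frac{R+1}{\lambda}+2,$$
$$\tau=\frac{\lambda}{16\Gamma},\quad\mu=\frac{\tau}{R+1},\quad J=\Big\lceil\frac{32(R+1)^2}{\tau^2}\Big\rceil,\quad\ell=4k^2 .$$
Choose a prime $q\in[\ell J,2\ell J]$, put $d=q^2$, and let $\mathbb B$ be the closed ball of radius $R+1$ about $0$ in $\mathbb R^d$. Apart from $T$, all these numbers and their inverses are moderate.

To each polynomial over $\mathbb F_q$ of degree less than $\ell$, associate the indicator vector of its graph, divided by $\sqrt q$. The resulting set $\mathcal C\subset\mathbb R^d$ consists of unit vectors, and
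$$0\le\langle c,c'\rangle\le 1/J\quad(c\ne c'),\qquad|\mathcal C|=q^\ell\ge T+10JT^2.\tag{3}$$
For $z\in\mathbb B$, let $\mathcal L(z)=\{c\in\mathcal C:\langle z,c\rangle\ge\tau/4\}$. If this list has $j\ge1$ elements, summing them gives $j\tau/4\le(R+1)\sqrt{j+j^2/J}$. Hence $2/J\le1/j+1/J$, that is,
$$|\mathcal L(z)|\le J.\tag{4}$$
The games will be indexed by *labellings*, that is, sequences $e_1,\dots,e_T$ of distinct elements of $\mathcal C$.

**Lemma 3.1** *For every labelling there are moderate maps $\Phi,v:\mathbb B\to\mathbb R^d$, with $\|v\|=1$, such that:*

(i) *$\Phi$ is $\mu$-strongly monotone, $\|\Phi\|\le2\Gamma$ and $\langle\Phi,v\rangle\ge\tau$;*

(ii) *if $e_T\notin\mathcal L(z)$ and $\|z\|\ge R/2$, then $\langle v(z),z\rangle\ge0$;*

(iii) *if $0\le i<T$ and $\langle z,e_j\rangle\le\tau/2$ for all $j>i$, then $v(z)$ is given by a formula involving only $z,e_1,\dots,e_{i+1}$.*

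*Proof* For $1\le j\le T$, let $I_j$ be the integer interval ending at $j$ whose length is the largest power of two dividing $j$. Put
$$A_t=\{2^i\lfloor t/2^i\rfloor:i\ge0\}\setminus\{0\}\quad(0\le t\le T),\qquad B_t=\{j:t+1\in I_j\}\quad(0\le t<T).$$
The intervals $I_j$, $j\in A_t$, partition $\{1,\dots,t\}$. Therefore $|A_s\cap B_t|$ equals $1$ if $t<s$ and $0$ otherwise. Also $|A_t|\le k$, $|B_t|\le k+1\le2k$, and $t+1\in B_t\subset\{t+1,\dots,T\}$.

For $0\le t<T$, define
$$a_t=\sum_{j\in A_t}e_j,\qquad g_t=-\sum_{j\in B_t}e_j .$$
For orthonormal $e_j$ and $s\ne t$, the product $\langle g_t-g_s,a_t-a_s\rangle$ would equal $1$. Thus (3) gives
$$\langle g_t-g_s,a_t-a_s\rangle\ge1-8k^2/J\ge\tfrac12\ge\lambda\|g_t-g_s\|^2 .$$
It follows that $a_t\mapsto a_t-2\lambda g_t$ is nonexpansive. Extend this map by Kirszbraun's theorem, and write the extension as $I-2\lambda\Phi_0$. Then $\Phi_0(a_t)=g_t$ and
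$$\langle\Phi_0(z)-\Phi_0(z'),z-z'\rangle\ge\lambda\|\Phi_0(z)-\Phi_0(z')\|^2.\tag{5}$$
In particular, $\Phi_0$ is $1/\lambda$-Lipschitz. Since $a_0=0$, we have $\|\Phi_0\|\le\Gamma-2$ on $\mathbb B$.

Let $\Phi_1$ be the convolution of $\Phi_0$ with a standard product mollifier supported in the cube of half-side $\lambda\tau/\sqrt d$. It is monotone, moderate on $\mathbb B$, and within $\tau$ of $\Phi_0$. Set
$$\Phi(z)=\Phi_1(z)+\mu z-\Gamma e_T .$$
This map is $\mu$-strongly monotone, and on $\mathbb B$ it is within $2\tau$ of $\Phi_0-\Gamma e_T$. Hence $\|\Phi\|\le2\Gamma$ and $\langle\Phi,-e_T\rangle\ge1$ there.

Next put $w_t(z)=z-a_t-\lambda e_{t+1}$ for $t<T$, and $w_T=-e_T$. All have norm at most $\Gamma$ on $\mathbb B$. We claim that, for $z\in\mathbb B$,
$$\langle z,e_j\rangle\le\tau\ \text{ for all }j>t\quad\Longrightarrow\quad\langle\Phi(z),w_t(z)\rangle\ge\lambda/2.\tag{6}$$
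The case $t=T$ has just been proved. For $t<T$, let $\Delta=\Phi_0(z)-g_t$. By (5),
$$\langle\Delta,w_t\rangle\ge\lambda\|\Delta\|^2-\lambda\|\Delta\|\ge-\lambda/4 .$$
The scalar products in (3) are nonnegative, so $\langle e_j,w_t\rangle\le\tau$ for $j>t$, and $\langle e_{t+1},w_t\rangle\le\tau-\lambda$. Thus $\langle g_t,w_t\rangle\ge\lambda-2k\tau$, and
$$\langle\Phi,w_t\rangle\ge-\lambda/4+(\lambda-2k\tau)-\Gamma\tau-2\Gamma\tau\ge3\lambda/4-4\Gamma\tau=\lambda/2 .$$

Fix a standard smooth cutoff $\chi:\mathbb R\to[0,1]$, equal to $0$ on $]-\infty,1/2]$ and to $1$ on $[1,\infty[$. Let $\chi_0=1$, $\chi_j(z)=\chi(\langle z,e_j\rangle/\tau)$, and
$$w(z)=\sum_{t=0}^T\chi_t(z)\prod_{j>t}\big(1-\chi_j(z)\big)\,w_t(z).\tag{7}$$
The coefficients are nonnegative and sum to one, and (6) applies to every term with a positive coefficient. Hence $\langle\Phi,w\rangle\ge\lambda/2$ and $\lambda/(4\Gamma)\le\|w\|\le\Gamma$. The field $v=w/\|w\|$ therefore satisfies (i).

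Near any $z\in\mathbb B$, all $\chi_j$ with $e_j\notin\mathcal L(z)$ vanish identically. By (4) and Leibniz's rule, $w$ is moderate, and so is $v$.

Under the hypotheses of (ii), the term $t=T$ is absent from (7), and the other terms satisfy $\langle w_t,z\rangle\ge\|z\|(\|z\|-k-1)\ge0$. Under those of (iii), $\chi_j(z)=0$ for all $j>i$, so (7) involves only $e_1,\dots,e_{i+1}$. □

We now express $\Phi$ as a positive combination of vectors which depend only on $v$. Let $b_1,\dots,b_d$ be the canonical basis and $\eta=\tau/(4d\Gamma)$. For each of the $2d$ *types* $a=(i,\pm)$, define
$$u^a(z)=\pm\big(b_i-\langle b_i,v\rangle v\big)+\eta v,\qquad\omega_a(z)=\frac{\langle\Phi,v\rangle}{2d\eta}\pm\frac{\langle\Phi,b_i\rangle}{2}.$$
Lemma 3.1(i) and a direct computation give
$$\omega_a\ge\Gamma\ge2,\qquad\langle u^a,v\rangle=\eta,\qquad\sum_a\omega_au^a=\Phi.\tag{8}$$
Moreover, the matrix $S=\sum_au^a(u^a)^\top=2(I-vv^\top)+2d\eta^2vv^\top$ has a moderate inverse.

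For $y=(y^a)_a\in(\mathbb R^d)^{2d}$ with mean $z\in\mathbb B$, set
$$\xi^a=y^a-z-S^{-1}\sum_bu^b\langle u^b,y^b-z\rangle,\qquad\rho_a=-\Big\langle u^a,S^{-1}\sum_b\omega_b\xi^b\Big\rangle,$$
where $u$, $\omega$ and $S$ are evaluated at $z$. These expressions are linear in the deviations $y^b-z$. We have $\sum_au^a\langle u^a,\xi^a\rangle=0$, and therefore
$$\sum_a\rho_a\langle u^a,\xi^a\rangle=0,\qquad\sum_a(\omega_a\xi^a+\rho_au^a)=0,\tag{9}$$
the second identity following from the definition of $S$. For a constant $\Lambda$ chosen below, put
$$U_a(y)=u^a+\Lambda\xi^a,\qquad W_a(y)=\omega_a+\Lambda\rho_a,\qquad E_a=W_aU_a .$$

The component $E_a$ need not be a gradient in $y^a$. We therefore give each type two players, called twins, each with a strategy in $\mathbb R^d$. Thus $p=4d$ and $n=4d^2$.

Let $\nu$ have type $a$ and twin $\nu'$. Let $y_{[\nu]}$ have $a$th component $x^{\nu'}$ and, for $b\ne a$, $b$th component equal to the mean strategy of the twins of type $b$. It does not depend on $x^\nu$. For another constant $\Lambda'$, define
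$$\theta_\nu(x)=W_a(y_{[\nu]})\Big[\langle U_a(y_{[\nu]}),x^\nu-x^{\nu'}\rangle+\frac{\Lambda'}2\|x^\nu-x^{\nu'}\|^2\Big].\tag{10}$$
Then $F_\nu(x)=E_a(y_{[\nu]})+\Lambda'W_a(y_{[\nu]})(x^\nu-x^{\nu'})$.

**Lemma 3.2** *There are moderate $\Lambda,\Lambda'\ge1$, independent of the labelling, such that $\langle\dot x,DF(x)\dot x\rangle\ge(\mu/p)\|\dot x\|^2$ for all $\dot x$ and all diagonal points $x=(z,\dots,z)$ with $\|z\|\le R$.*

*Proof* First differentiate $E$ at a diagonal point, in a direction $\dot y^a=\dot z+\dot h^a$ with $\sum_a\dot h^a=0$. Let $\dot\xi,\dot\rho$ be the values of $\xi,\rho$ for the deviations $\dot h$. Then
$$DE_a\,\dot y=D(\omega_au^a)\dot z+\Lambda(\omega_a\dot\xi^a+\dot\rho_au^a).$$
The vectors $\dot y^a-\dot\xi^a$ and $\dot h^a-\dot\xi^a$ do not depend on $a$. By (9) and $\sum_a\dot h^a=0$,
$$\sum_a\langle\dot y^a,\omega_a\dot\xi^a+\dot\rho_au^a\rangle=\sum_a\omega_a\|\dot\xi^a\|^2\ge\|\dot h\|^2 .$$
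Let $P$ be a moderate bound for the derivative of $z\mapsto(\omega_au^a)_a$, and take $\Lambda=1+P^2/(2\mu)$. From (8) and the strong monotonicity of $\Phi$,
$$\langle\dot y,DE\,\dot y\rangle\ge\mu\|\dot z\|^2-P\|\dot z\|\|\dot h\|+\Lambda\|\dot h\|^2\ge\frac\mu2\|\dot z\|^2+\|\dot h\|^2\ge\frac\mu p\|\dot y\|^2 .$$

Now write $\dot x^\nu=\dot y^a+\delta^\nu$, with $\delta^{\nu'}=-\delta^\nu$. If $D_a$ denotes differentiation in $y^a$, then
$$DF_\nu\,\dot x=DE_a\,\dot y+(2\Lambda'\omega_aI-D_aE_a)\delta^\nu .$$
Take a moderate $\Lambda'\ge1+\|DE\|$, uniformly on the diagonal. The mixed terms cancel between twins, so
$$\langle\dot x,DF\,\dot x\rangle\ge2\langle\dot y,DE\,\dot y\rangle+\|\delta\|^2\ge\frac\mu p\big(2\|\dot y\|^2+\|\delta\|^2\big)=\frac\mu p\|\dot x\|^2 .\qquad\square$$

For a profile $x$, let $z=z(x)$ be the mean of the $x^\nu$, and put $h^\nu=x^\nu-z$. The mean of $y_{[\nu]}$ is within $\|h\|$ of $z$. Hence $F$ and the maps $x\mapsto W_a(y_{[\nu]})$ are defined and moderate on $\{\|z\|\le R,\ \|h\|\le1\}$. Let $M\ge1$ be a moderate bound for $\|F\|$ there, and put $\kappa=\eta/(2M)$. The shared constraint is
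$$K=\Big\{x:\ \frac{\|z\|^2}{R^2}+\frac{\|h\|^2}{r^2}\le1\Big\},$$
an ellipsoid with semiaxes $R\sqrt p$ and $r$.

Every $x\in K$ is within $r$ of $(z,\dots,z)$. By Lemma 3.2, (8) and the mean value theorem, we can fix $r\le\min\{\tau/8,\kappa/2\}$, independent of the labelling and with $1/r$ moderate, such that on $K$
$$\langle\dot x,DF(x)\dot x\rangle\ge\frac{\mu}{2p}\|\dot x\|^2,\qquad W_a(y_{[\nu]})\ge1,\qquad\langle F_\nu(x),v(z)\rangle\ge\eta.\tag{11}$$
Thus every player gains by a small move along $-v(z)$. We show that one of them can make a feasible move in nearly this direction, unless the end of the path has been found.

**Lemma 3.3** *For a sufficiently large absolute constant $C$, every $x\in K$ with $e_T\notin\mathcal L(z(x))$ satisfies the two inequalities of Theorem 3.1(b).*

*Proof* The quadratic form $\psi(x)=r^2\|z\|^2/R^2+\|h\|^2$ satisfies $\psi\le\|\cdot\|^2$ and $K=\{\psi\le r^2\}$. Put
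$$n^\nu=\tfrac12\nabla_{x^\nu}\psi=h^\nu+\frac{r^2z}{pR^2},\qquad\zeta^\nu=-v(z)-\kappa\frac{n^\nu}{\|n^\nu\|},$$
omitting the last term if $n^\nu=0$. Then $\|\zeta^\nu\|\le2$ and, by (11), $\langle F_\nu(x),\zeta^\nu\rangle\le-\eta/2$. Moreover,
$$\sum_\nu\langle n^\nu,\zeta^\nu\rangle=-\frac{r^2}{R^2}\langle z,v\rangle-\kappa\sum_\nu\|n^\nu\|,\qquad\sum_\nu\|n^\nu\|\ge\max\Big\{\|h\|,\frac{r^2\|z\|}{R^2}\Big\}.$$

Let $s=\kappa r^2/(4pR)$. If $\|z\|\ge R/2$, Lemma 3.1(ii) shows that the first sum is at most $-\kappa r^2/(2R)=-2ps$. If $\|h\|\ge r/2$, it is at most $r^2/R-\kappa r/2\le-2ps$. In both cases some $\nu$ has $\langle n^\nu,\zeta^\nu\rangle\le-2s$. Moving $x^\nu$ by $s\zeta^\nu$ then increases $\psi$ by at most $-4s^2+4s^2=0$.

In the remaining case $\psi(x)\le r^2/2$, and after the same move by any one player, $\sqrt\psi\le r/\sqrt2+2s\le r$.

So there is always a player $\nu$ with $x^\nu+s'\zeta^\nu\in X_\nu(x^{-\nu})$ for $0\le s'\le s$. By (10), this move lowers his loss by at least $s'\eta/2-2\Lambda'W_as'^2$. Taking $s'=\min\{s,\eta/(8\Lambda'W_a)\}$ gives $V(x)\ge s'\eta/4$. Taking $s'=s/(1+\beta)$ and using $s\le\kappa/8$ gives
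$$f_\beta(x)\ge\kappa s'-4\beta s'^2\ge\frac{\kappa s}{2(1+\beta)}.\qquad\square$$

*Proof of Theorem 3.1* Part (a) follows from (10), (11) and the convexity of $K$.

For (b), fix the random choices of the algorithm and choose the labelling uniformly. Let $x_0,\dots,x_Q$ be the queried points followed by the output. We may suppose that $Q=T-1$. Call step $i$ *lucky* if $e_j\in\mathcal L(z(x_i))$ for some $j>i$.

The factor $W_a$ in (10) is positive and independent of $x^\nu$. Hence the preorder of player $\nu$ at $x_i$ depends on the labelling only through the value of $v$ at the mean of $y_{[\nu]}$. That mean is within $r\le\tau/8$ of $z(x_i)$. If step $i$ is not lucky, Lemma 3.1(iii) shows that the answer is a function of $x_i,e_1,\dots,e_{i+1}$.

By induction, there are $K$-valued functions $\tilde x_i(e_1,\dots,e_i)$ such that $x_i=\tilde x_i$ whenever no earlier step is lucky. Given $e_1,\dots,e_i$, each later label is uniform among at least $10JT^2$ vectors. By (4), step $i$ is the first lucky step with probability at most $TJ/(10JT^2)$.

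Thus, with probability at least $9/10$, no step is lucky. In that event $e_T\notin\mathcal L(z(x_Q))$, and Lemma 3.3 applies. □

*Remark 3.1* The proof is unchanged if a query at $x$ reveals the preferences at all feasible profiles within distance $\tau/8$ of $x$. The bound therefore also covers methods using derivatives of $N^a_\theta$, of $f_\beta$, or of any gap function determined by the preferences near a feasible point.

The difficulty persists without an oracle. An instance of *Sink-of-Verifiable-Line* consists of a string $\sigma_1\in\{0,1\}^k$, an integer $T'\le2^k$, a successor circuit generating $\sigma_2,\dots,\sigma_{T'}$, and a verifier circuit promised to decide whether a given string equals $\sigma_j$. The task is to find $\sigma_{T'}$. It has no polynomial-time algorithm if indistinguishability obfuscation and injective one-way functions exist with subexponential security [14].

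**Corollary 3.1** *Consider games on the ellipsoids of Theorem 3.1 whose losses are given by polynomial-time programs. Suppose it is promised that they satisfy Theorem 3.1(a) after each loss is multiplied by an unspecified factor in $[1,k^C]$ depending only on the rivals' strategies. For a suitable constant $C'$, Sink-of-Verifiable-Line reduces in polynomial time to finding a rational $x\in K$ whose Nikaido–Isoda gap, for the given losses, is less than $k^{-C'}$.*

*Proof* Set $\sigma_j=\sigma_{T'}$ for $j>T'$. Let $e_j$ correspond to the polynomial whose coefficients are the bits of $(j,(\sigma_i)_{i\in A_j})$, padded with zeros. There are at most $k+1+k^2\le\ell$ such bits. Take the brackets in (10) as the losses, so that the promised factors are the $W_a$. All constants can be taken rational and computable from $k$. It remains to evaluate (7).

The verifier recognizes the labels. From $e_t$ we can compute $a_t$, because $A_j\subset A_t$ for $j\in A_t$. We can also compute $e_{t+1}$, using the successor circuit and $A_{t+1}\setminus\{t+1\}\subset A_t$. Thus only $\mathcal L(z)$ is needed.

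Given nonnegative integer weights $m_i$ on $\mathbb F_q^2$, the Guruswami–Sudan algorithm [15] lists all polynomials of degree less than $\ell$ whose graph has weight greater than $(\ell\sum_i m_i^2)^{1/2}$. Its running time is polynomial in $q$ and $\sum_i m_i$. Take $m_i=\lfloor q\max\{z_i,0\}\rfloor$. The graph of every member of $\mathcal L(z)$ has weight at least
$$q\big(\sqrt q\,\tau/4-1\big)\ge q\big(\sqrt{2\ell}\,(R+1)-1\big)>q\sqrt\ell\,(R+1),$$
so it is listed. The losses can therefore be evaluated to any precision in polynomial time.

Dividing the losses by $W_a$ changes the gap by a moderate factor. For $C'$ large, Lemma 3.3 shows that any acceptable $x$ has $e_T\in\mathcal L(z(x))$. One more decoding yields $\sigma_{T'}$. □

## 4 Upper Bounds for GNEP

Although it cannot be fast in general, a method using only the normal operator does exist. Translate $K$ so that $0\in K$. Fix a number $T\ge2$ of queries, and set $H=\sum_{j=1}^T1/j$ and $\alpha=H^{-1/2}$. For $t=1,\dots,T$, let
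$$x_t=\frac1H\sum_{s=1}^{t-1}\frac{y_s}{t-s},\qquad u_t\in N^a_\theta(x_t),\qquad b_t\in\arg\min_{b\in X(x_t)}\langle u_t,b\rangle,\qquad y_t=x_t+\frac\alpha p(b_t-x_t).$$
By (1) and induction, $x_t,y_t\in K$. The harmonic weights give all time scales comparable influence, an idea also found in swap-regret minimization [16].

**Theorem 4.1** *Assume* (M). *If $F$ is $L$-Lipschitz on $K$, $\|F\|\le M$ and $\operatorname{diam}K\le D$, then*
$$\frac1T\sum_{t=1}^TG(x_t)\le\frac{p\,(3MD+LD^2)}{\sqrt{\ln T}} .$$

*Proof* Sum the monotonicity inequalities for $y_s,y_t$ with the symmetric weights $1/|t-s|$. This gives
$$0\le\sum_t\Big\langle F(y_t),\sum_{s\ne t}\frac{y_t-y_s}{|t-s|}\Big\rangle.\tag{12}$$
Put $\tilde y_t=\sum_{s\ne t}y_s/(t-s)$ and $\delta_t=2H-\sum_{s\ne t}1/|t-s|$. Then $\delta_t\ge0$, $\sum_t\delta_t=2T$, and the inner sum in (12) equals
$$2H(y_t-x_t)-\delta_ty_t+\tilde y_t .$$
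Hilbert's inequality [17] states that $\sum_t\|\tilde y_t\|^2\le\pi^2\sum_t\|y_t\|^2$. Hence
$$2H\sum_t\langle F(y_t),x_t-y_t\rangle\le(2+\pi)MDT\le6MDT .$$
Since $X(x_t)$ is a product, $b_t$ also minimizes $\langle F(x_t),\cdot\rangle$ over it. By (1), $\|x_t-y_t\|\le\alpha D$. Therefore
$$\langle F(y_t),x_t-y_t\rangle\ge\frac\alpha pG(x_t)-L\alpha^2D^2 .$$
Combining the last two inequalities and using $H>\ln T$ completes the proof. □

*Remark 4.1* The method uses neither $M$ nor $L$, and a uniformly chosen iterate satisfies the bound in expectation. Theorem 3.1, with $k=\lceil\log_2(T+1)\rceil$, shows that for some absolute constant $C''$ no method can replace $(\ln T)^{-1/2}$ by $(\ln T)^{-C''}$. The optimal guarantee of this form is therefore $(\ln T)^{-\Theta(1)}$.

## 5 Application to Shared Resources

The constraint of Section 3 is not a sum of individual consumptions. We now consider the case where the shared constraints are such sums:
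$$K=\Big\{x\in\prod_\nu K_\nu:\ g_j(x):=\sum_\nu g_{j\nu}(x^\nu)\le1,\quad j=1,\dots,m\Big\}.\tag{13}$$
Each $K_\nu$ is compact and convex, contains $0$, and has nonempty interior. The known functions $g_{j\nu}$ are convex, nonnegative and Lipschitz on $K_\nu$, and vanish at $0$.

Throughout this section (M) holds, $F$ is $\mu$-strongly monotone on $K$ for some $\mu>0$, and $F$ has a Lipschitz Jacobian there. We suppose that a known $B\ge2$ bounds $n$, $\operatorname{diam}\prod_\nu K_\nu$, $\|F\|$, $\|DF\|$, $1/\mu$, and the Lipschitz constants of $DF$ and of the $g_{j\nu}$.

We need a subroutine for product sets. Its outer loop is an implicit discretization of best-response dynamics, whose Lyapunov function is the gap [18]. Its inner loop is a perceptron, in the spirit of online inverse optimization [19].

**Lemma 5.1** *Let $Q=\prod_\nu Q_\nu\subset K$ be nonempty, compact and convex, and let $\bar x$ solve $VI(F,Q)$. For $0<\rho\le1$, a point of $Q$ within $\rho$ of $\bar x$ can be found with $(B/\rho)^{O(1)}$ normal queries in $Q$.*

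*Proof* Let $\alpha=\rho^2/(15B^5)$ and $N=\lceil\alpha^{-4}\rceil$. Let $\mathcal M$ be the closed convex cone of pairs $(a,A)$ with $A+A^\top$ positive semidefinite, equipped with the entrywise scalar product.

A stage starts from a centre $x\in Q$ and the model $m_0=0$. For $t=0,\dots,N-1$, with $m_t=(a_t,A_t)$, proceed as follows.

1. Choose a solution $z_t$ of the variational inequality on $Q$ for $z\mapsto a_t+A_tz$.
2. Query $y_t=(1-\alpha)x+\alpha z_t$. Since $Q$ is a product, the answer yields a minimizer $v_t$ of $\langle F(y_t),\cdot\rangle$ over $Q$.
3. Set $\xi_t=(z_t-v_t,(z_t-v_t)z_t^\top)$, and let $m_{t+1}$ be the projection of $m_t+\xi_t$ onto $\mathcal M$.

We have $\langle m_t,\xi_t\rangle\le0$ and $\|\xi_t\|\le2B^2$, so $\|m_N\|\le2B^2\sqrt N$. The Taylor model $m^*=(F(x)-\alpha DF(x)x,\ \alpha DF(x))$ belongs to $\mathcal M$ and has norm at most $3B^2$. Projection onto the cone does not decrease the scalar product with $m^*$, so $\sum_t\langle m^*,\xi_t\rangle\le6B^4\sqrt N$. Adding the Taylor remainder gives
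$$\frac1N\sum_t\langle F(y_t),z_t-v_t\rangle\le\Delta:=7B^4\alpha^2.\tag{14}$$

Let $\gamma=\frac1N\sum_t\langle F(y_t),y_t-v_t\rangle$ be the mean gap of the stage. The next centre $x^+$ is the mean of the $y_t$. Let $\bar z$ be the mean of the $z_t$. For any query $y^+=(1-\alpha)x^++\alpha z^+$ of the next stage,
$$y_t-y^+=\alpha(1-\alpha)(z_t-\bar z)+\alpha(y_t-z^+).$$
Monotonicity, the choice of $v_t$ and (14) give
$$\langle F(y^+),x^+-y^+\rangle\le\frac1N\sum_t\langle F(y_t),y_t-y^+\rangle\le\alpha(\Delta+\gamma).$$
Since $y^+-v^+=(z^+-v^+)+\frac{1-\alpha}{\alpha}(x^+-y^+)$, averaging over the next stage yields $\gamma^+\le2\Delta+(1-\alpha)\gamma$.

Initially $\gamma\le B^2$, so after $\lceil\alpha^{-2}\rceil$ further stages $\gamma\le15B^4\alpha$. Strong monotonicity and convexity of the squared norm then give $\|x^+-\bar x\|^2\le B\gamma\le\rho^2$. □

Prices cannot be used to enforce (13), because adding a price to a gradient requires its length. We use quotas instead, following the rationing idea of Drèze [20].

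**Theorem 5.1** *Under the assumptions of this section, let $m\ge1$ and $0<\varepsilon\le1$. A deterministic algorithm finds $x\in K$ with $G(x)\le\varepsilon$ using $(B/\varepsilon)^{O(m)}$ normal queries, all in $K$.*

*Proof* Put $\delta=\varepsilon/(8B^3)$, $\rho=\delta/(4B^2)$ and $t_0=1/(2p)$. Moving every player by at most $2\rho$ changes each $g_j$ by at most $\delta/2$.

For the analysis only, extend $F$ as follows. The map $I-B^{-3}F$ is $\sqrt{1-B^{-4}}$-Lipschitz on $K$. Kirszbraun's theorem therefore gives an extension $\tilde F$ of $F$ which is $1/(2B)$-strongly monotone and $2B^3$-Lipschitz. In particular, $\|\tilde F\|\le3B^4$ on $\prod_\nu K_\nu$.

For a quota vector $t\in[t_0,1]^m$, let
$$Q(t)=\prod_\nu\{y^\nu\in K_\nu:g_{j\nu}(y^\nu)\le t_j\text{ for all }j\},$$
and let $x(t)$ solve $VI(\tilde F,Q(t))$. If $\|t-t'\|_\infty\le h\le t_0$, then $(1-2ph)Q(t)\subset Q(t')$, and symmetrically. Testing each variational inequality with the contracted solution of the other gives
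$$\|x(t)-x(t')\|^2\le24B^7h.\tag{15}$$

Browder's theorem [21] states that a continuous family of self-maps of a cube, indexed by a compact interval, has a connected set of parameter–fixed point pairs meeting both ends of the interval. Apply it to the maps
$$t\longmapsto\Big(\operatorname{proj}_{[t_0,\sigma]}\big(t_j+1-\delta-g_j(x(t))\big)\Big)_{j=1}^m,\qquad\sigma\in[t_0,1].$$
At a fixed point, $g_j(x(t))>1-\delta$ would force $t_j=t_0$ and hence $g_j(x(t))\le1/2$, which is impossible. Also $g_j(x(t))<1-\delta$ forces $t_j=\sigma$.

We obtain a connected set $Z$ of quota vectors on which all $g_j(x(t))\le1-\delta$. It contains $(t_0,\dots,t_0)$ and a point $t^*$ such that, for every $j$, either $t^*_j=1$ or $g_j(x(t^*))=1-\delta$.

Take the coarsest uniform grid of $[t_0,1]^m$ which contains the corners and has mesh $h\le\rho^2/(24B^7)$. It has $(B/\varepsilon)^{O(m)}$ points. At each grid point it visits, the algorithm computes $\hat x(t)\in Q(t)\cap K$ within $\rho$ of $x(t)$.

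It starts at $(t_0,\dots,t_0)$, where $Q(t)\subset K$ and Lemma 5.1 applies. Whenever all $g_j(\hat x(t))\le1-\delta/2$, it visits every unvisited grid point $t'$ with $\|t'-t\|_\infty\le h$, applying Lemma 5.1 to
$$Q(t')\cap\prod_\nu\overline B\big(\hat x^\nu(t),2\rho\big).$$
This product lies in $K$ and contains $x(t')$ by (15). Thus $x(t')$ is the solution approximated by the lemma. The algorithm stops as soon as
$$t_j=1\quad\text{or}\quad g_j(\hat x(t))\ge1-2\delta\qquad\text{for every }j.\tag{16}$$

The grid points within sup-distance $h/2$ of $Z$ form a connected graph for the above adjacency. Each of them, when visited, has all $g_j(\hat x(t))\le1-\delta/2$. Hence, unless it stops earlier, the search reaches a grid point nearest to $t^*$, where (16) holds.

Finally, let $x=\hat x(t)$ satisfy (16), and let $y\in X(x)$. For every $j$ and $\nu$, feasibility of $(y^\nu,x^{-\nu})$ and (16) give $g_{j\nu}(y^\nu)\le t_j+2\delta$. Therefore $y'=(1-4p\delta)y\in Q(t)$. Since $x(t)\in K$,
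$$\langle F(x),x-y\rangle\le\langle F(x(t)),x(t)-y'\rangle+2B^2\rho+4B^3\delta\le\varepsilon .\qquad\square$$

## 6 Conclusions

The normal operator preserves the equilibria of a game, but it need not preserve their tractability. For smooth strongly monotone games queried at feasible profiles, one nonseparable quadratic constraint can force a number of queries exponential in a power of the dimension. A fixed number of separable resource constraints cannot. Efficient methods based on the gap function of [1] must therefore use the structure of the constraints, even under strong monotonicity.

We have not optimized the exponents. The lower bound uses a growing number of players, and its games are only shown to be monotone on the feasible set. It remains open whether a similar bound holds for globally monotone games when infeasible queries are allowed, and whether the exponential dependence on $m$ in Theorem 5.1 is necessary.
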